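\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}
\title{Matrix best approximation with repeated blocks and the rank of the self-commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best approximation of a matrix from a subspace in the spectral norm is a min-max problem, and its value can exceed that of the corresponding max-min problem. We ask how many identical diagonal blocks close this gap when all matrices involved are polynomials in a real or complex matrix $A$. If the self-commutator $A^HA-AA^H$ has rank $d>0$, we prove that $d$ blocks suffice, whatever the order of $A$ and the degrees of the polynomials. For every inertia of the self-commutator with at least two positive and two negative eigenvalues, we then construct a matrix for which $d-1$ blocks fail in the GMRES problem. In particular, ``doubling'', which was recently stated to be always sufficient, can fail for $d=4$. If $A$ is similar to $A^T$ by a symmetric unitary matrix (real if $A$ is treated as real), we show that $d/2$ blocks suffice and that this number is optimal. Hence $b$ blocks suffice for every Toeplitz matrix with $b\geq1$ sub- and superdiagonals. Finally, we give polynomial approximation problems with $r$ positive and $r$ negative self-commutator eigenvalues in which $r-1$ blocks miss the min-max value by an arbitrarily large factor.
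\end{abstract}

\begin{keyword}
matrix approximation problems \sep self-commutator \sep ideal GMRES \sep worst-case GMRES \sep Toeplitz matrices
\MSC[2020] 41A50 \sep 15A60 \sep 49K35 \sep 65F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many bounds for iterative methods replace an approximation problem for a vector by an approximation problem for a matrix, and one would like to know what is lost in this step. Let $\F\in\{\R,\C\}$, let $Y\in\F^{n\times n}$, and let $\X\subset\F^{n\times n}$ be a subspace of dimension $k$. The matrix problem has the value
\[
\varphi(Y,\X)\equiv\min_{X\in\X}\|Y-X\|_2 .
\]
This value does not change when $Y-X$ is replaced by the block diagonal matrix $I_m\otimes(Y-X)$. The worst case of the vector problem for $m$ such blocks, or \emph{copies}, is
\[
\psi_m(Y,\X)\equiv\max_{\substack{w\in\F^{mn}\\ \|w\|_2=1}}\min_{X\in\X}\|(I_m\otimes(Y-X))w\|_2
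=\max_{\substack{V\in\F^{n\times m}\\ \|V\|_F=1}}\min_{X\in\X}\|(Y-X)V\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Clearly $\psi_1\leq\psi_2\leq\dots\leq\varphi$.

The best known special case is
\begin{equation}\label{eq:gmres}
Y=I,\qquad \X=\mathrm{span}\{A,\dots,A^k\}.
\end{equation}
Here $\varphi$ is the \emph{ideal GMRES} value of Greenbaum and Trefethen~\cite{GT}, and $\psi_1$ is the \emph{worst-case GMRES} value. The number $\psi_m$ is the worst-case value for global GMRES~\cite{JMS} with $m$ right-hand sides. If $A$ is normal, then $\psi_1=\varphi$ for \eqref{eq:gmres}, and more generally whenever $Y$ and $\X$ consist of polynomials in $A$; see~\cite{GG,Jo,LT}. Nonnormal matrices with $\psi_1<\varphi$ were found in~\cite{FJKM,Toh,FLT13}.

Faber, Liesen and Tich\'y~\cite{FLT25} study the general problem by means of Singer's characterization of best approximations. Their last result, \cite[Theorem~21]{FLT25}, states that $\psi_2=\varphi$ for all $Y$ and $\X$. Its proof writes a point in the convex hull of a joint numerical range as a convex combination of only two points of that range. This is not always possible, and the statement fails for a subspace that is familiar from the theory of reflexive operator spaces; see Example~\ref{ex:tri}. What remains true in general follows from the rank bounds of Barvinok~\cite{Ba} and Pataki~\cite{Pa} for semidefinite programs: about $\sqrt{2k}$ copies are enough. The corresponding result on reflexivity is due to Li and Pan~\cite{LP}.

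This count grows with $k$, while a normal matrix needs one copy for every $k$. It is therefore natural to look for a bound in terms of the departure of $A$ from normality. We write $\F[A]$ for the space of polynomials in $A\in\F^{n\times n}$ with coefficients in $\F$, and we study
\[
\mu(A)\equiv\min\{m\geq1:\ \psi_m(Y,\X)=\varphi(Y,\X)\ \mbox{for all $Y\in\F[A]$, $\X\subset\F[A]$}\}.
\]
We say that the \emph{self-commutator}
\[
K(A)\equiv A^HA-AA^H
\]
has \emph{inertia} $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues. Our main result is that for both fields and all $p,q\geq2$,
\begin{equation}\label{eq:main}
\max\{\mu(A):\ K(A)\mbox{ has inertia }(p,q)\}=p+q,
\end{equation}
where the maximum is taken over matrices of all orders. We are not aware of an earlier bound on the number of copies in terms of the rank of $K(A)$.

The paper is organized as follows. In Section~\ref{sec:func} we express the problem in terms of linear functionals. In Section~\ref{sec:upper} we prove that $\mu(A)\leq\rank K(A)$ for every nonnormal $A$. We halve this bound for a class that contains the complex symmetric and the Toeplitz matrices. In Section~\ref{sec:lower} we construct GMRES problems that attain the first bound for all inertias with $p,q\geq2$, and the second for all even ranks from four on. In Section~\ref{sec:gap} we show that for inertia $(r,r)$ and fewer than $r$ copies, not even a bound on $\varphi/\psi_m$ is possible.

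\section{A formulation in terms of linear functionals}\label{sec:func}

We begin with an example showing that no fixed number of copies works for all subspaces. It is of a type that is standard in the study of reflexivity; cf.~\cite{Az,LP}.

\begin{example}\label{ex:tri}
Let $r\geq2$, let $Y=I_r$, and let $\X$ consist of the lower triangular $r\times r$ matrices with trace zero. Every $Y-X$ has trace $r$, and hence $\varphi(Y,\X)=1$. If $V\in\F^{r\times(r-1)}$, then some row of $V$, say row $j$, is a linear combination of the rows above it. Thus $TV=0$ for a lower triangular matrix $T$ whose only nonzero row is row $j$, and whose $(j,j)$ entry is $r$. Since $I_r-T\in\X$, we get $\psi_{r-1}(Y,\X)=0$. For $r=3$ this contradicts \cite[Theorem~21]{FLT25}.
\end{example}

The distance of $YV$ from the subspace $\X V$ is the largest modulus of its inner product with a unit vector orthogonal to $\X V$. Therefore
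\begin{equation}\label{eq:dual}
\psi_m(Y,\X)=\max|\tr(U^HYV)|,
\end{equation}
where the maximum is over all $U,V\in\F^{n\times m}$ with $\|U\|_F\leq1$, $\|V\|_F\leq1$, and $\tr(U^HXV)=0$ for all $X\in\X$. This suggests the following definition, a version of the factorization properties used in the theory of dual algebras~\cite{BFP}. The norm $\|f\|$ of a linear functional $f$ is always the one dual to the spectral norm.

\begin{defn}
A subspace $\A\subset\F^{n\times n}$ has \emph{property} $(P_m)$ if for every linear functional $f$ on $\A$ there are $U,V\in\F^{n\times m}$ with
\[
f(X)=\tr(U^HXV)\ \mbox{ for all $X\in\A$},\qquad \|U\|_F^2=\|V\|_F^2=\|f\|.
\]
\end{defn}

Note that $(P_m)$ implies $(P_{m+1})$, and that it is preserved when $\A$ is multiplied from either side by a unitary matrix.

\begin{lem}\label{lem:basic}
The following assertions hold:
\begin{itemize}
\item[$(1)$] If $\F[A]$ has property $(P_m)$, then $\mu(A)\leq m$.
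\item[$(2)$] If $\F[A_1]$ and $\F[A_2]$ have property $(P_m)$, then so does $\F[A_1\oplus A_2]$.
\item[$(3)$] If $A$ is normal, then $\F[A]$ has property $(P_1)$.
\item[$(4)$] If $T_\varepsilon,T'_\varepsilon\to I$ for $\varepsilon\to0$, and the spaces $T_\varepsilon\A T'_\varepsilon$ have property $(P_m)$, then so does $\A$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Let $Y\notin\X$. By the Hahn--Banach theorem there is a functional $f$ of norm one on $\F[A]$ with $f(\X)=\{0\}$ and $f(Y)=\varphi(Y,\X)$. Now apply \eqref{eq:dual}.

(2) Extend $f$ with the same norm to $\F[A_1]\oplus\F[A_2]$. Then $f=f_1+f_2$, where $f_j$ acts on $\F[A_j]$ and $\|f\|=\|f_1\|+\|f_2\|$. If $U_j,V_j$ represent $f_j$, we obtain $U$ and $V$ by placing $U_1$ above $U_2$ and $V_1$ above $V_2$.

(3) By (2) we may assume that $A$ has order one, or that $\F=\R$ and $A$ is a multiple of a $2\times2$ rotation. In both cases $X\mapsto Xe_1$ is an isometry on $\F[A]$. Hence $f(X)=u^HXe_1$ for some $u$ with $\|u\|_2=\|f\|$, and it remains to rescale the two vectors.

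(4) Define $f_\varepsilon(T_\varepsilon XT'_\varepsilon)\equiv f(X)$. Then $\|f_\varepsilon\|\to\|f\|$, and any limit point of the matrices that represent $f_\varepsilon$ represents $f$.
\end{proof}

If $\|R\|_2=1$, we call $(\xi,\zeta)$ a \emph{maximal pair} of $R$ when $R\xi=\zeta$ and $R^H\zeta=\xi$. These pairs form a linear space, whose dimension is the multiplicity of the largest singular value. The next lemma is the part of Singer's characterization that we need; cf.~\cite[Theorem~6]{FLT25}.

\begin{lem}\label{lem:singer}
Let $f$ be a functional of norm one on $\A$, and let $R\in\A$ satisfy $\|R\|_2=f(R)=1$. There is a matrix $F\in\F^{n\times n}$ of nuclear norm one with $f(X)=\tr(F^HX)$ on $\A$. If $F=\sum_{j=1}^\ell\omega_j\zeta_j\xi_j^H$, with all $\omega_j>0$, is a singular value decomposition of any such matrix, then each $(\xi_j,\zeta_j)$ is a maximal pair of $R$.
\end{lem}

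\begin{proof}
The matrix $F$ exists by the Hahn--Banach theorem, since the nuclear norm is dual to the spectral norm. From $\sum_j\omega_j=1=\sum_j\omega_j\zeta_j^HR\xi_j$ we obtain $\zeta_j^HR\xi_j=1$ for all $j$.
\end{proof}

The matrices with columns $\sqrt{\omega_j}\,\zeta_j$ and $\sqrt{\omega_j}\,\xi_j$ represent $f$. Thus $\A$ has property $(P_m)$ if the largest singular value of every nonzero matrix in $\A$ has multiplicity at most $m$.

\section{Upper bounds from the self-commutator}\label{sec:upper}

The multiplicity criterion cannot be applied to $\F[A]$ directly, because this space contains the identity. We will show that it applies after an arbitrarily small change of the norms in the domain and in the range.

There is a largest subspace $\mathcal N\subset\ker K(A)$ that is invariant under $A$ and $A^H$. The restriction of $A$ to $\mathcal N$ is normal, and we call $A$ \emph{completely nonnormal} if $\mathcal N=\{0\}$. The restriction of any $A$ to $\mathcal N^\perp$ is completely nonnormal, and its self-commutator has the same inertia as $K(A)$. For Hermitian $W\in\F^{n\times n}$ we define
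\[
\cL_A(W)\equiv A^HWA+AWA^H-AA^HW-WAA^H,
\]
so that
\begin{equation}\label{eq:LI}
\cL_A(I)=K(A),\qquad \cL_{A^H}(I)=-K(A).
\end{equation}
The map $\cL_A$ resembles the generators of Lindblad~\cite{Li}. Our first lemma uses a Perron--Frobenius argument of the kind given in~\cite{EH}.

\begin{lem}\label{lem:W}
If $A\in\F^{n\times n}$ is completely nonnormal, then there is a Hermitian $W\in\F^{n\times n}$ for which $\cL_A(W)$ is positive definite.
\end{lem}

\begin{proof}
By taking direct sums we may assume that $A$ and $A^H$ have no common invariant subspace other than $\{0\}$ and $\F^n$. The map $\cL_A$ is self-adjoint with respect to the inner product $\tr(W_1W_2)$, and its quadratic form is
\[
\tr(W\cL_A(W))=2\tr(WA^HWA)-2\tr(AA^HW^2).
\]
This form vanishes at $W=I$, while $\cL_A(I)=K(A)\neq0$. Hence the largest eigenvalue $\theta$ of $\cL_A$ is positive.

Let $W_+-W_-$ be a corresponding eigenvector, split into its positive and negative parts. Passing to $W\equiv W_++W_-$ leaves the square of the matrix unchanged and does not decrease the first term of the form. Thus $W$ also maximizes the Rayleigh quotient, and $\cL_A(W)=\theta W$. If $Wz=0$, then
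\[
0=z^H\cL_A(W)z=(Az)^HW(Az)+(A^Hz)^HW(A^Hz).
\]
So $\ker W$ is invariant under $A$ and $A^H$, and therefore $\ker W=\{0\}$.
\end{proof}

The next lemma is the key to both upper bounds.

\begin{lem}\label{lem:key}
Let $W_1,W_2$ be Hermitian matrices for which $\cL_A(W_1)$ and $\cL_{A^H}(W_2)$ are positive definite. Let $\varepsilon>0$ be so small that $G_j\equiv I-\varepsilon W_j$, $j=1,2$, are positive definite. Suppose that $ZA=AZ$, and that $R\equiv G_2^{-1/2}ZG_1^{-1/2}$ has norm one. If $(\xi,\zeta)$ is a nonzero maximal pair of $R$, then $v\equiv G_1^{-1/2}\xi$ and $u\equiv G_2^{-1/2}\zeta$ satisfy
\begin{equation}\label{eq:key}
v^HK(A)v-u^HK(A)u>0.
\end{equation}
\end{lem}

\begin{proof}
We have $Zv=G_2u$ and $Z^Hu=G_1v$. Since $\|R\|_2=1$,
\begin{equation}\label{eq:contr}
2\re(y^HZx)\leq x^HG_1x+y^HG_2y\quad\mbox{for all $x,y\in\F^n$.}
\end{equation}
We use this for $(x,y)=(Av,Au)$ and for $(x,y)=(A^Hv,A^Hu)$. Because $Z$ commutes with $A$,
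\begin{align*}
(Au)^HZ(Av)&=u^HA^HAZv=u^HA^HAG_2u,\\
(A^Hu)^HZ(A^Hv)&=u^HZAA^Hv=v^HG_1AA^Hv.
\end{align*}
Adding the two instances of \eqref{eq:contr} thus gives
\[
v^H\cL_A(G_1)v+u^H\cL_{A^H}(G_2)u\geq0.
\]
By \eqref{eq:LI}, the left-hand side of \eqref{eq:key} is at least
$\varepsilon\,(v^H\cL_A(W_1)v+u^H\cL_{A^H}(W_2)u)$, which is positive.
\end{proof}

We can now prove the general bound.

\begin{thm}\label{thm:upper}
Every $A\in\F^{n\times n}$ satisfies $\mu(A)\leq\max\{1,\rank K(A)\}$.
\end{thm}

\begin{proof}
Let $d\equiv\rank K(A)$. By parts (1)--(3) of Lemma~\ref{lem:basic}, it suffices to prove $(P_d)$ for $\F[A]$ when $A$ is completely nonnormal. Then $A^H$ is completely nonnormal as well, and Lemma~\ref{lem:W} provides the matrices $W_1,W_2$ required in Lemma~\ref{lem:key}. Consider the space
\begin{equation}\label{eq:B}
\B_\varepsilon\equiv G_2^{-1/2}\,\F[A]\,G_1^{-1/2},
\end{equation}
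and let $R\in\B_\varepsilon$ have norm one. By \eqref{eq:key}, the pairs $(v,u)$ obtained from the maximal pairs of $R$ form a subspace of $\F^{2n}$ on which $K(A)\oplus(-K(A))$ is positive definite. This matrix has exactly $d$ positive eigenvalues. Hence the largest singular value of $R$ has multiplicity at most $d$, and $\B_\varepsilon$ has property $(P_d)$ by Lemma~\ref{lem:singer}. Part (4) of Lemma~\ref{lem:basic} completes the proof.
\end{proof}

The bound can be halved for the following matrices, which for $\F=\C$ are the complex symmetric operators of~\cite{GP}.

\begin{defn}
A matrix $A\in\F^{n\times n}$ is \emph{$J$-symmetric} if $JA=A^TJ$ for some symmetric unitary matrix $J\in\F^{n\times n}$.
\end{defn}

\begin{thm}\label{thm:sym}
If $A\in\F^{n\times n}$ is $J$-symmetric, then $K(A)$ has inertia $(q,q)$ for some $q\geq0$, and $\mu(A)\leq\max\{1,q\}$.
\end{thm}

\begin{proof}
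The map $\kappa v\equiv\overline{Jv}$ is a conjugate-linear isometric involution of $\F^n$, and every such involution has this form. For any $X$, the matrix $JX$ is symmetric if and only if $\kappa X\kappa=X^H$. In particular, $\kappa A\kappa=A^H$ and $\kappa K(A)\kappa=-K(A)$, which gives the assertion about the inertia. It also follows that $\kappa$ leaves $\mathcal N$ and $\mathcal N^\perp$ invariant. As before, we may therefore assume that $A$ is completely nonnormal.

Take $W_1$ from Lemma~\ref{lem:W} and put $W_2\equiv\kappa W_1\kappa$. Then $\cL_{A^H}(W_2)=\kappa\cL_A(W_1)\kappa$ is positive definite, and $G_2^{-1/2}=\kappa G_1^{-1/2}\kappa$. Consequently $\kappa X\kappa=X^H$ for all $X$ in the space \eqref{eq:B}, so that $J\B_\varepsilon$ consists of symmetric matrices. It suffices to show that $J\B_\varepsilon$ has property $(P_q)$.

Let $f$ be a functional of norm one on $J\B_\varepsilon$, attained at $JR$ with $\|R\|_2=1$, and let $F$ be as in Lemma~\ref{lem:singer}. The matrix $\frac12(F+F^T)$ also represents $f$, and its nuclear norm is at most one and hence equal to one. So we may assume that $F=F^T$.

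Let $\F=\C$. The proof of Theorem~\ref{thm:upper} shows that $\rank F\leq2q$. By the Takagi factorization~\cite[Section~4.4]{HJ},
\[
F=\sum_{j=1}^q(x_jx_j^T+y_jy_j^T),
\]
where the vectors $x_j,y_j$ are pairwise orthogonal, some of them may be zero, and their squared norms add up to one. Put $u_j\equiv x_j+iy_j$ and $v_j\equiv\overline{x}_j+i\overline{y}_j$. For symmetric $X$ the mixed terms in $u_j^HXv_j$ cancel, and hence $f(X)=\sum_{j=1}^q u_j^HXv_j$. Moreover, $\sum_j\|u_j\|_2^2=\sum_j\|v_j\|_2^2=1$.

Let $\F=\R$. If $JR\xi=\pm\xi\neq0$, then $(\xi,\pm J\xi)$ is a maximal pair of $R$. In Lemma~\ref{lem:key} we then have $u=\pm Jv$, and \eqref{eq:key} becomes $2v^TK(A)v>0$. Thus each of the eigenspaces of $JR$ for the eigenvalues $1$ and $-1$ has dimension at most $q$. By Lemma~\ref{lem:singer}, these spaces contain the eigenvectors of $F$ for its positive and negative eigenvalues, respectively. Hence
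\[
F=\sum_{j=1}^q(x_jx_j^T-y_jy_j^T),
\]
with $x_j,y_j$ as above, and we can take $u_j\equiv x_j+y_j$ and $v_j\equiv x_j-y_j$.
\end{proof}

We record two classes for which the number of copies is now seen to be independent of $n$ and $k$.

\begin{cor}\label{cor:classes}
Let $A\in\F^{n\times n}$, and let $r,b\geq1$.
\begin{itemize}
\item[$(1)$] If $A$ is the sum of a normal matrix and a matrix of rank $r$, then $\mu(A)\leq4r$.
\item[$(2)$] If $A=[a_{i-j}]$ is a Toeplitz matrix with $a_j=0$ for $|j|>b$, then $\mu(A)\leq b$.
\end{itemize}
\end{cor}

\begin{proof}
(1) If $A=N+BC^H$, where $N$ is normal and $B,C$ have $r$ columns, then the range of $K(A)$ lies in the span of the columns of $B$, $C$, $N^HB$ and $NC$.

(2) The matrix $A$ is $J$-symmetric, with $J$ the reversal matrix. It is also the compression of a doubly infinite Toeplitz matrix $L$, which is normal. If $\Pi$ is the projection onto the coordinates $1,\dots,n$, and $\Pi'\equiv I-\Pi$, then
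\[
K(A)=\Pi L\Pi'L^H\Pi-\Pi L^H\Pi'L\Pi .
\]
Only the first $b$ and the last $b$ rows of this matrix can be nonzero. Hence $\rank K(A)\leq2b$, and Theorem~\ref{thm:sym} applies.
\end{proof}

Thus doubling is sufficient for polynomials in a pentadiagonal Toeplitz matrix. The case $b=1$ includes the Jordan blocks studied in~\cite{TLF}. For these, and $\F=\C$, property $(P_1)$ also follows from Sarason's theory of the compressed shift~\cite{Sa}.

\section{Lower bounds for the GMRES problem}\label{sec:lower}

We now show that Theorems~\ref{thm:upper} and~\ref{thm:sym} cannot be improved. Our matrices are small perturbations of a positive definite diagonal matrix, and their self-commutator can be prescribed exactly. To first order, $\psi_m$ is then given by an optimization problem over matrices with rows of prescribed lengths. Such problems are known to need many columns when the rank-one matrices formed from the data span a large enough space. This idea appears in the study of extreme correlation matrices~\cite{GPW} and of Grothendieck inequalities~\cite{BBT}. The task here is to realize it with a self-commutator of the smallest possible rank.

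\begin{lem}\label{lem:constr}
Let $M_\pm\in\F^{\nu\times n_\pm}$ have orthonormal rows and no zero column, and let $m\geq1$. Suppose that every Hermitian positive semidefinite $Q\in\F^{\nu\times\nu}$ with
\begin{equation}\label{eq:Q}
a^HQa=a^Ha\quad\mbox{for all columns $a$ of $M_+$ and $M_-$}
\end{equation}
has rank larger than $m$. Let $K_0$ be a Hermitian matrix over $\F$ of order $n_++n_-$ with zero diagonal, whose upper right $n_+\times n_-$ block is $C\equiv M_+^HM_-$. Then there is a nonsingular $A\in\F^{n\times n}$, where $n=2(n_++n_-)-2$, such that $K(A)$ has the inertia of $K_0$ and
\[
\psi_m(I,\X)<\varphi(I,\X)\quad\mbox{for}\quad\X=\mathrm{span}\{A,\dots,A^{n-1}\}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: An auxiliary problem.} For $B\in\F^{n_+\times n_-}$ and $\ell\geq1$ let
\[
\gamma_\ell(B)\equiv\max\,\re\tr(W_+^HBW_-).
\]
The maximum is over all $W_\pm\in\F^{n_\pm\times\ell}$ whose $j$th row has the same norm as the $j$th column of $M_\pm$, for every $j$. This set is compact, so $\gamma_\ell$ is continuous. On this set $\|W_\pm\|_F^2=\nu$, and hence
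\[
\re\tr(W_+^HCW_-)\leq\|M_+W_+\|_F\,\|M_-W_-\|_F\leq\nu .
\]
Equality holds exactly when $W_\pm=M_\pm^HT$ for one matrix $T\in\F^{\nu\times\ell}$. In that case $Q=TT^H$ satisfies \eqref{eq:Q}, so that $\ell>m$. Since $T=I_\nu$ is admissible, we obtain $\gamma_m(C)<\gamma_\nu(C)$.

\emph{Step 2: The matrix.} Choose points $\lambda_1<\dots<\lambda_n$, the first $2n_+-1$ in $[1,1+\delta]$ and the others in $[2,2+\delta]$, where $0<\delta<1$. We assign the odd indices $1,3,\dots,2n_+-1$ to the columns of $M_+$, and the even indices $2n_+,2n_++2,\dots,n$ to the columns of $M_-$. We call these indices \emph{active}. Let $C_\delta$ arise from $C$ by dividing each entry by $(\lambda_i-\lambda_j)^2$, where $i$ and $j$ are the indices assigned to its row and column. Since $C_\delta\to C$ for $\delta\to0$, we can fix $\delta$ and the points so that
\begin{equation}\label{eq:strict}
\gamma_m(C_\delta)<\gamma_\nu(C_\delta).
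\end{equation}
Every polynomial $g$ of degree less than $n$ satisfies
\begin{equation}\label{eq:lagr}
g(0)=\sum_{i=1}^nc_i\,g(\lambda_i),\qquad c_i\equiv\prod_{j\neq i}\frac{\lambda_j}{\lambda_j-\lambda_i}.
\end{equation}
The signs of the $c_i$ are the diagonal entries of $\Sigma\equiv\diag(1,-1,1,-1,\dots)$.

Let $\rho_i$ be the norm of the column assigned to $i$ if $i$ is active, and $\rho_i\equiv1$ otherwise. Put $\Delta\equiv\diag(\rho_i|c_i|^{-1/2})$. Let $\widehat K\in\F^{n\times n}$ contain $K_0$ in its active rows and columns and zeros elsewhere, and let $[k_{ij}]\equiv\Delta\widehat K\Delta$. We define
\begin{equation}\label{eq:Aeps}
A\equiv D+\varepsilon E,\qquad D\equiv\diag(\lambda_1,\dots,\lambda_n),\qquad E_{ij}\equiv\frac{k_{ij}}{2(\lambda_i-\lambda_j)}\quad(i\neq j),
\end{equation}
with $E_{ii}\equiv0$ and $\varepsilon>0$. Then $E^H=-E$. Since all $k_{ii}$ are zero,
\[
K(A)=2\varepsilon(DE-ED)=\varepsilon\,\Delta\widehat K\Delta ,
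\]
and this matrix has the inertia of $K_0$.

\emph{Step 3: The value $\psi_\ell$ for small $\varepsilon$.} The eigenvalues of $D$ are simple and $E$ has zero diagonal. For small $\varepsilon$ we therefore have $A=SD_\varepsilon S^{-1}$ over $\F$, with a diagonal matrix $D_\varepsilon=D+O(\varepsilon^2)$ and
\[
S=I+\varepsilon S_1+O(\varepsilon^2),\qquad (S_1)_{ij}=-\frac{k_{ij}}{2(\lambda_i-\lambda_j)^2}\quad(i\neq j),\qquad (S_1)_{ii}=0 .
\]
Note that $S_1$ is Hermitian and $A$ is nonsingular. The coefficients in \eqref{eq:lagr} for the eigenvalues of $A$ are $c_i(\varepsilon)=c_i+O(\varepsilon^2)$.

Up to a factor, the only functional on $\F[A]$ that vanishes on $\X$ is $g(A)\mapsto g(0)$, where $\deg g<n$. The matrices $S^{-H}U$ and $SV$, with $U,V\in\F^{n\times\ell}$, represent this functional if and only if
\begin{equation}\label{eq:constr}
(VU^H)_{ii}=c_i(\varepsilon),\quad i=1,\dots,n.
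\end{equation}
By \eqref{eq:dual}, and since $U$ and $V$ can be scaled by reciprocal factors,
\[
\frac1{\psi_\ell(I,\X)}=\min\Phi(U,V)\ \mbox{ subject to \eqref{eq:constr}},\qquad
\Phi(U,V)\equiv\tfrac12\big(\|S^{-H}U\|_F^2+\|SV\|_F^2\big).
\]
Put $c\equiv\sum_i|c_i|$. Under \eqref{eq:constr} we have $\re\tr(U^H\Sigma V)=c+O(\varepsilon^2)$. Hence, uniformly for bounded $U$ and $V$,
\begin{equation}\label{eq:exp}
\Phi(U,V)=c+\tfrac12\|U-\Sigma V\|_F^2+\varepsilon\tr(V^HS_1V-U^HS_1U)+O(\varepsilon^2).
\end{equation}

Let $\mathcal V$ be the set of all $V\in\F^{n\times\ell}$ whose $i$th row has norm $|c_i|^{1/2}$ for every $i$. The $(i,j)$ entry of $S_1-\Sigma S_1\Sigma$ is $-k_{ij}/(\lambda_i-\lambda_j)^2$ if $i-j$ is odd, and zero otherwise. Taking for $W_+$ and $W_-$ the odd and the even active rows of $\Delta V$, we see that
\begin{equation}\label{eq:first}
\min_{V\in\mathcal V}\tr\big(V^H(S_1-\Sigma S_1\Sigma)V\big)=-2\gamma_\ell(C_\delta).
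\end{equation}
If $V$ attains this minimum, then $U\equiv\diag(\overline{c_i(\varepsilon)}/|c_i|)\,V=\Sigma V+O(\varepsilon^2)$ satisfies \eqref{eq:constr}. Thus \eqref{eq:exp} gives
\[
\min\Phi\leq c-2\varepsilon\gamma_\ell(C_\delta)+O(\varepsilon^2).
\]
In particular, the minimizers of $\Phi$ stay bounded for $\varepsilon\to0$, and by \eqref{eq:exp} they satisfy $\|U-\Sigma V\|_F^2=O(\varepsilon)$. Each of their limit points therefore has $U=\Sigma V$ and, by \eqref{eq:constr}, $V\in\mathcal V$. Dropping the nonnegative second term in \eqref{eq:exp} and using \eqref{eq:first}, we obtain the matching lower bound. Altogether,
\[
\frac1{\psi_\ell(I,\X)}=c-2\varepsilon\gamma_\ell(C_\delta)+o(\varepsilon).
\]
Now \eqref{eq:strict} shows that $\psi_m<\psi_\nu\leq\varphi$ for all sufficiently small $\varepsilon>0$.
\end{proof}

It remains to choose $M_\pm$ and $K_0$. The zero diagonal of $K_0$ forces us to work with isotropic vectors of an indefinite form.

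\begin{lem}\label{lem:frame}
Let $\Gamma\in\F^{\nu\times\nu}$ be a nonzero Hermitian matrix with trace zero. Then there is a matrix $M$ over $\F$ with $\nu$ orthonormal rows and no zero column that has the following property. A Hermitian $H\in\F^{\nu\times\nu}$ satisfies $a^HHa=0$ for all columns $a$ of $M$ if and only if $H$ is a real multiple of $\Gamma$.
\end{lem}

\begin{proof}
Let $Z_1,\dots,Z_t$ be a basis of the real vector space of Hermitian $Z\in\F^{\nu\times\nu}$ with $\tr(\Gamma Z)=0$, scaled so that $\|Z_j\|_2<1$. Let $P$ be one of the $2t$ positive definite matrices $I\pm Z_j$. The Hermitian matrix $P^{1/2}\Gamma P^{1/2}$ has trace zero. It therefore has zero diagonal in some orthonormal basis $z_1,\dots,z_\nu$ of $\F^\nu$, which is found by repeatedly splitting off an isotropic unit vector. The vectors $a_i\equiv P^{1/2}z_i$ are nonzero, and they satisfy $a_i^H\Gamma a_i=0$ and $\sum_ia_ia_i^H=P$.

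Let $M$ consist of these vectors for all $2t$ choices of $P$, divided by $\sqrt{2t}$. Then $MM^H=I$. If $a^HHa=0$ for all columns, then $\tr(H(I\pm Z_j))=0$ for all $j$. Thus $H$ is orthogonal to all $Z_j$ and hence a multiple of $\Gamma$.
\end{proof}

The following theorem, together with Theorem~\ref{thm:upper}, proves \eqref{eq:main}.

\begin{thm}\label{thm:lower}
Let $\F\in\{\R,\C\}$ and $p,q\geq2$. There are an integer $n$ and a nonsingular $A\in\F^{n\times n}$ such that $K(A)$ has inertia $(p,q)$, and the GMRES problem \eqref{eq:gmres} with $k=n-1$ satisfies $\psi_{p+q-1}<\varphi$. In particular, $\mu(A)=p+q$.
\end{thm}

\begin{proof}
For $j\geq2$, the function $h_j(x)\equiv(x+j-1)(x^{-1}+j-1)$ maps $(1,\infty)$ onto $(j^2,\infty)$. Choose $x,y>1$ with $h_p(x)=h_q(y)$, and put
\[
\Gamma\equiv\diag(x,I_{p-1})\oplus\big(-\tau\diag(y,I_{q-1})\big),\qquad \tau\equiv\frac{x+p-1}{y+q-1}.
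\]
Then $\Gamma$ has inertia $(p,q)$, and
\[
\tr\Gamma=0,\qquad\tr\Gamma^{-1}=\frac{h_p(x)-h_q(y)}{x+p-1}=0 .
\]
Since $x\neq1$ and $p\geq2$, the matrix $\Gamma^{-1}$ is not a multiple of $\Gamma$.

Let $\nu\equiv p+q$, and let $M_+$ and $M_-$ be given by Lemma~\ref{lem:frame} for $\Gamma$ and $\Gamma^{-1}$, respectively. If $Q$ satisfies \eqref{eq:Q}, then $Q-I$ is a multiple of both $\Gamma$ and $\Gamma^{-1}$, so that $Q=I$. The matrix
\[
K_0\equiv\begin{bmatrix}M_+&\Gamma^{-1}M_-\end{bmatrix}^H\Gamma\begin{bmatrix}M_+&\Gamma^{-1}M_-\end{bmatrix}
=\begin{bmatrix}M_+^H\Gamma M_+&M_+^HM_-\\M_-^HM_+&M_-^H\Gamma^{-1}M_-\end{bmatrix}
\]
has zero diagonal. It has inertia $(p,q)$, because $M_+$ has full row rank. Now apply Lemma~\ref{lem:constr} with $m=\nu-1$.
\end{proof}

For $p=q=2$ we obtain real GMRES problems with a self-commutator of rank four, for which neither two nor three copies are enough. The same construction shows that Theorem~\ref{thm:sym} is sharp.

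\begin{thm}\label{thm:lowersym}
Let $\F\in\{\R,\C\}$ and $q\geq2$. There are an integer $n$ and a nonsingular $J$-symmetric $A\in\F^{n\times n}$ such that $\rank K(A)=2q$, and the GMRES problem \eqref{eq:gmres} with $k=n-1$ satisfies $\psi_{q-1}<\varphi$. In particular, $\mu(A)=q$.
\end{thm}

\begin{proof}
Let $M$ be the real matrix whose columns are the vectors $e_i$ and $e_i\pm e_j$, $i<j$, in $\R^\nu$, divided by $\sqrt{2\nu-1}$. Then $MM^T=I$. A Hermitian $Q$ with $a^TQa=a^Ta$ for all columns $a$ of $M$ satisfies $Q+\overline Q=2I$.

For $\F=\R$ take $\nu=q$ and $M_+=M_-=M$, and let the diagonal blocks of $K_0$ be zero. Then $\rank K_0=2q$, and \eqref{eq:Q} implies $Q=I_q$. In \eqref{eq:Aeps} we have $E_{ij}=0$ whenever $i-j$ is even. Hence $\Sigma E\Sigma=-E=E^T$, so that $\Sigma A=A^T\Sigma$.

For $\F=\C$ take $\nu=2q$, $M_+=M$ and $M_-=iM$. Then \eqref{eq:Q} implies $\rank Q\geq q$. With a real skew-symmetric orthogonal matrix $\Omega$ of order $2q$ we define
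\[
K_0\equiv i\begin{bmatrix}M&\Omega^TM\end{bmatrix}^T\Omega\begin{bmatrix}M&\Omega^TM\end{bmatrix}.
\]
This matrix is Hermitian and purely imaginary, so its diagonal is zero. It has rank $2q$, and its upper right block is $iM^TM=M_+^HM_-$. The matrix $E$ in \eqref{eq:Aeps} is purely imaginary and skew-Hermitian, and hence $A=A^T$.

In both cases Lemma~\ref{lem:constr} applies with $m=q-1$.
\end{proof}

\section{The size of the gap}\label{sec:gap}

The gaps in Section~\ref{sec:lower} are of order $\varepsilon$. On the other hand, Toh~\cite{Toh} found $4\times4$ matrices for which $\psi_1/\varphi$ is arbitrarily small. We show that this can happen with any given number of copies, when the rank of the self-commutator is only proportional to that number. The subspace below consists of polynomials in $A$, but it is not of the form \eqref{eq:gmres}.

\begin{thm}\label{thm:gap}
Let $\F\in\{\R,\C\}$, $r\geq2$ and $\eta>0$. There are a real matrix $A$ for which $K(A)$ has inertia $(r,r)$, a matrix $Y\in\F[A]$, and a subspace $\X\subset\F[A]$ with
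\[
\varphi(Y,\X)\geq1\quad\mbox{and}\quad\psi_{r-1}(Y,\X)<\eta .
\]
\end{thm}

\begin{proof}
Put $\alpha_i\equiv4^{i-1}$ and $\beta_i\equiv2\alpha_i$ for $i=1,\dots,r$, and $n\equiv\beta_r$. The differences $\beta_j-\alpha_i$ with $i\leq j$ are positive and pairwise distinct. Let $h$ be the piecewise linear function on $[1,n]$ with these $2r$ nodes and the values $h(\alpha_i)=0$ and $h(\beta_i)=1$. For $t>1$ we define a weighted shift by
\[
Ae_l\equiv w_le_{l+1},\quad w_l\equiv t^{h(l+1)-h(l)}\quad(l<n),\qquad Ae_n\equiv0 .
\]
With $w_0\equiv w_n\equiv0$ we have $K(A)=\diag(w_l^2-w_{l-1}^2)$. These entries are positive for $l=\alpha_i$, negative for $l=\beta_i$, and zero otherwise. So the inertia is $(r,r)$.

For $i\leq j$ let $P_{ji}\equiv t^{-1}A^{\beta_j-\alpha_i}$. Since $A^se_l=t^{h(l+s)-h(l)}e_{l+s}$ for $l+s\leq n$, the $(\beta_j,\alpha_i)$ entry of $P_{ji}$ is one, and all its other entries tend to zero for $t\to\infty$. We set
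\[
Y\equiv\sum_{i=1}^rP_{ii},\qquad\X\equiv\Big\{\sum_{i\leq j}x_{ji}P_{ji}:\ x_{ji}\in\F,\ \sum_{i=1}^rx_{ii}=0\Big\}.
\]
For $X\in\X$, the $(\beta_i,\alpha_i)$ entry of $Y-X$ is $1-x_{ii}$. These $r$ entries add up to $r$, and hence $\varphi(Y,\X)\geq1$.

Suppose that $\psi_{r-1}(Y,\X)\geq\eta$ along a sequence $t\to\infty$. We may assume that the maximizers $V_t\in\F^{n\times(r-1)}$ converge to some $V$. Apply Example~\ref{ex:tri} to the rows $\alpha_1,\dots,\alpha_r$ of $V$. This yields coefficients $x_{ji}$, independent of $t$, for which $(Y-X)V_t\to0$. This is a contradiction.
\end{proof}

\section{Conclusions}

We have studied how many copies of a polynomial approximation problem are needed before its max-min and min-max values agree. The rank of the self-commutator is always enough for a nonnormal matrix, and half the rank is enough in the $J$-symmetric case. Both bounds are attained by GMRES problems, the first for every inertia $(p,q)$ with $p,q\geq2$, and the second for every even rank from four on. In particular, the doubling statement of~\cite{FLT25} holds for polynomials in a $J$-symmetric matrix whose self-commutator has rank at most four. It can fail for rank six in that class, and for rank four in general.

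The construction in Theorem~\ref{thm:lower} needs $\tr\Gamma=\tr\Gamma^{-1}=0$ with $\Gamma^{-1}$ not a multiple of $\Gamma$, which is impossible if $\min\{p,q\}=1$. For these inertias we have proved upper bounds only. We have also not decided whether the bounds in Corollary~\ref{cor:classes} are attained, or whether $\varphi/\psi_m$ is bounded for inertia $(r,r)$ and $r\leq m<2r$.

\end{document}
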